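# A MEAN-SQUARE ERROR BOUND AND THE BOUNDEDNESS OF AUGMENTED LAGRANGIAN MULTIPLIERS BEYOND ABADIE'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the subproblems of the safeguarded augmented Lagrangian method are stopped by a gradient test, the error bound is known to be the weakest constraint qualification that keeps the multipliers bounded. We determine how far a better inner solver can move this limit, for problems with locally Lipschitz derivatives. The answer is a new constraint qualification, the *mean-square error bound* (MSEB). It requires that each nearby point can be replaced by a random feasible point whose bias and mean-square error are of the order of the infeasibility. MSEB lies strictly between the error bound and Guignard's condition, and it does not imply Abadie's condition. We add a finite first-order rounding step to the inner solver and prove that every feasible accumulation point satisfying MSEB is a KKT point, approached with bounded multipliers. Conversely, MSEB is necessary for a multiplier bound that is uniform over objectives, even if the subproblems are solved globally. Given a feasible starting point and uniform constants, a related method finds an ε-KKT pair with bounded multiplier in $O(\varepsilon^{-2})$ evaluations. A lower-order term of this estimate is exponential in the dimension, and we show that exponential dependence is unavoidable. For data with locally Lipschitz second derivatives, the rounding has polynomial cost under a quasi-normality condition with curvature, which is still strictly weaker than the error bound.

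**Key words.** augmented Lagrangian methods, bounded multipliers, constraint qualifications, error bounds, quasi-normality, evaluation complexity

**AMS subject classifications.** 90C30, 90C46, 65K05, 90C60

## 1. Introduction

Our subject is the nonlinear program

$$\text{(P)}\qquad \min_x f(x)\quad\text{subject to}\quad x\in X=\{x\mid h(x)=0,\ g(x)\le 0\},$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz derivatives and $X\neq\emptyset$. Put $c=(h,g)$, $K=\{0\}^m\times\mathbb R^p_-$, and $\Lambda=\mathbb R^m\times\mathbb R^p_+$. The infeasibility of $x$ is $v(x)=\operatorname{dist}(c(x),K)$.

The safeguarded augmented Lagrangian method [11] approximately minimizes the Powell–Hestenes–Rockafellar function

$$L_\rho(x,\bar\lambda)=f(x)+\frac\rho2\operatorname{dist}\Big(c(x)+\frac{\bar\lambda}{\rho},K\Big)^2, \tag{1}$$

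with $\bar\lambda$ in a bounded subset of $\Lambda$. It then forms the multiplier estimate

$$\lambda=\Pi_\Lambda(\bar\lambda+\rho c(x)). \tag{2}$$

Andreani, Fazzio, Schuverdt, and Secchin [1] proved that feasible accumulation points of this method are KKT points under a constraint qualification (CQ) called PAKKT-regularity. They also proved that the estimates (2) stay bounded under quasi-normality. The second result was extended to relaxed quasi-normality in [5] and then to the *error bound*

$$\text{(EB)}\qquad \operatorname{dist}(x,X)\le\kappa v(x)\quad\text{for all }x\text{ near }x^*$$

in [4]. See [18] for composite objectives. It is also shown in [4] that no weaker CQ gives bounded multipliers when the only requirement on a subproblem solution is a small gradient. The weakest CQ that gives KKT limits in this setting was identified in [2], and a second-order method was analyzed in [3] under a condition slightly stronger than EB.

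All these conditions imply Abadie's CQ. Local minimizers, however, satisfy KKT under the weaker condition of Guignard [16]. The difference is already visible in the example used in [1]:

$$\min_x\ (x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad x_1,x_2\ge0,\quad x_1x_2\le0. \tag{3}$$

Guignard's CQ holds at the origin and Abadie's fails. With $\bar\lambda=0$, the point $(t,t)$ with $\rho t^3=2(1-t)$ is stationary for (1). As $\rho\to\infty$ it tends to the origin, which is not a KKT point, and its multiplier $2(1-t)/t$ diverges. (Thus the strict complementarity assumed in [1, Lemma 4.4] is also needed in [1, Corollary 4.9].)

We ask which failures of this kind are due to the inner solver and which are forced by the constraints. In (3), a point $x=(a,b)$ with $a,b>0$ has infeasibility $ab$. Its distance to $X$ is $\min\{a,b\}$, so EB fails. But consider the random feasible point

$$\mathbf z=\begin{cases}(a+b,0)&\text{with probability }a/(a+b),\\ (0,a+b)&\text{with probability }b/(a+b).\end{cases} \tag{4}$$

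It satisfies $\mathbb E\mathbf z=x$ and $\mathbb E\|\mathbf z-x\|^2=2ab$. Replacing $x$ by $\mathbf z$ therefore changes a smooth objective by $O(v(x))$ on average, just as a projection would under EB. We turn this property into a CQ, the *mean-square error bound* (MSEB), and prove the following results.

1. If a first-order rounding step is added to the inner solver, the method has bounded multipliers and KKT limits at feasible accumulation points satisfying MSEB (Theorem 4.2 and Corollary 4.3). The function (1), the safeguards, and the penalty update are unchanged.
2. If MSEB fails, even global minimizers of (1) admit no multiplier bound that is uniform over projection problems (Theorem 4.4). So MSEB is the weakest CQ for a bound of the kind proved in item 1.
3. With a feasible starting point and uniform constants, an ε-KKT pair with bounded multiplier can be found in $O(\varepsilon^{-2}+C^n\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations (Theorem 4.5). Exponential dependence on $n$ is unavoidable (Theorem 4.6), and for quadratic data there is no polynomial-time algorithm unless P = NP (Theorem 4.7).
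4. For smoother data, the rounding has polynomial cost under a sign-and-curvature condition lying between EB and MSEB (Theorem 4.8).

The closest algorithmic results without Abadie's CQ concern mathematical programs with complementarity constraints (MPCCs) under MPCC-LICQ. There, first- and second-order augmented Lagrangian methods reach C- and M-stationary points [17, 6], which need not be KKT points. KKT points are obtained by the elastic-mode method of [7] with exact second-order subproblem solutions, and by the constraint-preserving swaps of [12]. Both methods use the complementarity structure. Our procedures apply to arbitrary constraints.

Several ingredients are classical. The link between calmness and exact penalization is treated in [13]. Unbiased rounding is standard in combinatorial optimization [23], and our measure of rounding error resembles Zolotarev's second-order metric [26]. We use the regularized Gauss–Newton step of [20, 14]. Perturbing a point before a local step is the idea of basin hopping [25].

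Section 2 defines MSEB and shows that it is a CQ. Section 3 compares it with other CQs. Section 4 contains the algorithmic results, and section 5 concludes.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\mathbb B(x,r)$ is a closed ball.
- $\Pi_C$ is the projection onto a closed convex set $C$.
- $c'(x)$ is the Jacobian of $c$, and $\nabla c(x)=c'(x)^T$.
- $\mathcal T(x^*)$ and $\mathcal L(x^*)$ are the tangent and linearized cones. Abadie's CQ is $\mathcal T=\mathcal L$, and Guignard's CQ is the equality $\mathcal T^\circ=\mathcal L^\circ$ of their polars.
- A *random point of $X$* is a random vector taking finitely many values, all in $X$.

## 2. The mean-square error bound

For $x\in\mathbb R^n$, let

$$D(x)=\inf\big\{\|\mathbb E\mathbf z-x\|+\mathbb E\|\mathbf z-x\|^2\ \big|\ \mathbf z\text{ is a random point of }X\big\}.$$

**Definition 2.1.** A point $x^*\in X$ satisfies the *mean-square error bound* (MSEB) if there are $\kappa\ge1$ and $r\in(0,1]$ such that $D(x)\le\kappa v(x)$ for all $x\in\mathbb B(x^*,r)$.

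Our algorithms are deterministic. They use randomness only through the next lemma.

**Lemma 2.2.** *Let $x,u\in\mathbb R^n$, and let $M>0$ satisfy $M\ge\|u\|$. There is $z\in X$ such that*

$$u^T(z-x)+M\|z-x\|^2\le MD(x)\quad\text{and}\quad\|z-x\|\le\frac{\|u\|}{M}+\sqrt{D(x)}.$$

*Proof.* Let $z$ minimize the coercive function $u^T(\cdot-x)+M\|\cdot-x\|^2$ on $X$. The minimum is at most the expectation of this function at any random point $\mathbf z$ of $X$. That expectation is at most $M(\|\mathbb E\mathbf z-x\|+\mathbb E\|\mathbf z-x\|^2)$, which gives the first inequality. Consequently $s=\|z-x\|$ satisfies $Ms^2-\|u\|s\le MD(x)$, which gives the second. ∎

MSEB can also be stated without probability, as a uniform calmness property of projection problems.

**Lemma 2.3.** *MSEB holds at $x^*$ if and only if there is $B>0$ such that*

$$\operatorname{dist}(w,X)^2\le\|x-w\|^2+Bv(x)\quad\text{for all }x,w\text{ near }x^*. \tag{5}$$

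*Proof.* For $w=x-u/2$ we have

$$\|z-w\|^2-\|x-w\|^2=u^T(z-x)+\|z-x\|^2. \tag{6}$$

Hence MSEB implies (5), by Lemma 2.2 with $M=1$.

Conversely, let (5) hold on $\mathbb B(x^*,2r)$ with $r\le1$, and fix $x\in\mathbb B(x^*,r)$. Consider the compact convex set

$$C=\operatorname{conv}\{(z-x,\|z-x\|^2)\mid z\in X\cap\mathbb B(x^*,4r)\}.$$

If $\|u\|\le r$, every point of $X$ nearest to $w=x-u/2$ lies in $\mathbb B(x^*,4r)$. The minimax theorem, (5), and (6) give

$$\min_{(a,\beta)\in C}(r\|a\|+\beta)=\max_{\|u\|\le r}\ \min_{(a,\beta)\in C}(u^Ta+\beta)\le Bv(x).$$

Each element of $C$ equals $(\mathbb E\mathbf z-x,\mathbb E\|\mathbf z-x\|^2)$ for some random point $\mathbf z$ of $X$. Thus $D(x)\le(B/r)v(x)$. ∎

**Theorem 2.4.** *MSEB implies Guignard's condition. In particular, it is a constraint qualification.*

*Proof.* We must show that $u^Td\le0$ for $u\in\mathcal T(x^*)^\circ$ and $d\in\mathcal L(x^*)$. Since $v(x^*+td)=O(t^2)$ as $t\downarrow0$, MSEB gives random points $\mathbf z_t$ of $X$ and a constant $C$ with

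$$\mathbb E\mathbf z_t=x^*+td+O(t^2),\qquad\mathbb E\|\mathbf z_t-x^*\|^2\le C^2t^2.$$

Fix $\eta>0$. By the definition of the tangent cone, $u^T(z-x^*)\le\eta\|z-x^*\|$ for $z\in X$ near $x^*$. So there is $C_\eta$ such that

$$u^T(z-x^*)\le\eta\|z-x^*\|+C_\eta\|z-x^*\|^2\quad\text{for all }z\in X.$$

Taking expectations gives $t\,u^Td\le\eta Ct+O(t^2)$. Divide by $t$, let $t\downarrow0$, and then let $\eta\downarrow0$. ∎

## 3. Relations

### 3.1. Relations with the error bound and the conditions of Abadie and Guignard

Recall that $X$ is *prox-regular* at $x^*$ if there is $C$ such that $\nu^T(z-y)\le C\|z-y\|^2$ for all $z\in X$, all $y\in X$ near $x^*$, and all unit proximal normals $\nu$ at $y$. Convex sets have this property.

**Theorem 3.1.** *EB implies MSEB. If $X$ is prox-regular at $x^*$, the two are equivalent.*

*Proof.* Let $y$ be a point of $X$ nearest to $x\notin X$. The choice $\mathbf z=y$ proves the first statement.

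For the second, put $\nu=(x-y)/\|x-y\|$. Every random point $\mathbf z$ of $X$ satisfies $\|\mathbf z-y\|\le2\|\mathbf z-x\|$. Hence, for $x$ near $x^*$,

$$\|x-y\|=\nu^T(x-\mathbb E\mathbf z)+\mathbb E\,\nu^T(\mathbf z-y)\le\|\mathbb E\mathbf z-x\|+4C\,\mathbb E\|\mathbf z-x\|^2.\qquad∎$$

So the gain over EB concerns feasible sets that are not prox-regular, such as those with several branches meeting at a point.

*Example 1 (MSEB implies neither Abadie's CQ nor EB).* Take the constraints of (3) at the origin. For $x$ in the open positive quadrant, (4) gives $D(x)\le2v(x)$. For every other $x$, the projection onto $\mathbb R^2_+$ is feasible and lies within $v(x)$ of $x$. Thus MSEB holds. The tangent cone consists of two half-axes, whereas $\mathcal L(0)=\mathbb R^2_+$.

*Example 2 (Guignard's CQ does not imply MSEB).* For $x_1x_2x_3=0$, both polar cones at the origin equal $\{0\}$. MSEB would give $\operatorname{dist}(x,X)^2\le\kappa v(x)$. At $x=(t,t,t)$ this reads $t^2\le\kappa t^3$, which fails for small $t>0$.

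The degeneracy in Example 2 is of third order. We now show that MSEB coincides with Guignard's CQ for equality constraints that are nondegenerate at second order. The following construction will also be used in subsection 4.2.

**Lemma 3.2.** *Let $Y$ be a closed subset of a Euclidean space with $0\in Y$. Let $t=\|y\|$ and $R\ge2$. If $\mathbb B(0,3t)\subset\operatorname{conv}(Y\cap\mathbb B(0,Rt))$, there is a random point $\mathbf y$ of $Y\cap\mathbb B(0,Rt)$ with*

$$\mathbb E\mathbf y=y,\qquad\mathbb E\|\mathbf y-y\|^2\le\big(1+(R+1)^2\big)\|y\|\operatorname{dist}(y,Y).$$

*Proof.* Assume $y\notin Y$. Let $\hat y$ be a nearest point of $Y$, and put $e=y-\hat y$ and $\alpha=\|e\|/t\in(0,1]$. Since $\|\hat y+e/\alpha\|\le3t$, this vector is the mean of a random point $\mathbf y'$ of $Y\cap\mathbb B(0,Rt)$. Let $\mathbf y$ equal $\hat y$ with probability $1-\alpha$ and an independent copy of $\mathbf y'$ otherwise. Its mean is $y$, and its mean-square error is at most $\|e\|^2+\alpha(R+1)^2t^2$. ∎

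Let $h$ be of class $C^2$. Put $N=\ker h'(x^*)$, let $P$ be the orthogonal projector onto $(\operatorname{range}h'(x^*))^\perp$, and let $Q(d)=Ph''(x^*)[d,d]$ for $d\in N$. We call $h$ *2-regular* at $x^*$ if $Q'(d)$ maps $N$ onto the range of $P$ whenever $d\ne0$ and $Q(d)=0$ (see [9, 8]). By Sard's theorem, almost every quadratic map $Q$ has this property.

**Theorem 3.3.** *For $C^2$ equality constraints that are 2-regular at $x^*$, MSEB is equivalent to Guignard's CQ.*

*Proof.* By Theorem 2.4, it remains to derive MSEB from Guignard's CQ. Take $x^*=0$.

The map $x\mapsto(\Pi_Nx,(I-P)h(x))$ has a local $C^2$ inverse $\Psi$, defined near the origin of $N\times\operatorname{range}h'(0)$. Put $\tilde h(y)=Ph(\Psi(y,0))$, and let $Y$ be its zero set in a small closed ball of $N$. Locally, $X=\Psi(Y\times\{0\})$. Moreover $\tilde h'(0)=0$, $\tilde h''(0)[d,d]=Q(d)$, and

$$\|s\|+\|\tilde h(y)\|=O(v(x))\quad\text{for }x=\Psi(y,s).$$

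We first verify the classical estimate

$$\|y\|\operatorname{dist}(y,Y)=O(\|\tilde h(y)\|). \tag{7}$$

If it fails, there are $t_k\downarrow0$ and unit vectors $u^k\to d$ with $\operatorname{dist}(u^k,Y/t_k)>k\|h_k(u^k)\|$, where $h_k(u)=\tilde h(t_ku)/t_k^2$. The distance is at most 1, and $h_k\to Q/2$ in $C^1$ on bounded sets. Hence $Q(d)=0$, so $Q'(d)$ is onto. The Graves theorem [15] then gives $\operatorname{dist}(u^k,Y/t_k)=O(\|h_k(u^k)\|)$, a contradiction.

Every tangent direction is a zero of $Q$, and Guignard's CQ says that the tangent directions span $N$. Choose a basis $\{d_i\}$ of $N$ among them. By (7), $\operatorname{dist}(\pm td_i,Y)=o(t)$. The convex hull of nearest points to the vectors $\pm td_i$ therefore contains a ball about the origin of $N$ with radius proportional to $t$. Thus Lemma 3.2 applies, with a fixed $R$, to all small $y$. With (7), it gives a random point $\mathbf y$ of $Y$ such that $\mathbb E\mathbf y=y$ and $\mathbb E\|\mathbf y-y\|^2=O(\|\tilde h(y)\|)$.

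For $x=\Psi(y,s)$, put $\mathbf z=\Psi(\mathbf y,0)$. Then

$$\mathbf z-x=\Psi'(y,s)(\mathbf y-y,-s)+O(\|\mathbf y-y\|^2+\|s\|^2),$$

and taking expectations gives $D(x)=O(v(x))$. ∎

### 3.2. A quasi-normality condition with curvature

In this subsection the constraints are of class $C^2$. We write each equality as two opposite inequalities, so that the constraints read $c_i(x)\le0$, $i=1,\dots,q$. This changes neither $X$ nor $v$.

Quasi-normality forbids an abnormal multiplier whose signs agree with those of nearby constraint values. The next condition also takes the curvature of that multiplier into account. Signs and curvature were combined earlier in [10] to obtain Hölder error bounds.

**Definition 3.4.** A point $x^*\in X$ satisfies *curved quasi-normality* (CQN) if there are no $\lambda\in\mathbb R^q_+$, index set $Z$, and sequences $x^k\to x^*$ and $0<\tau_k\le v(x^k)^2$ such that:

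1. $\sum_i\lambda_i\nabla c_i(x^*)=0$.
2. For all $k$, $|c_i(x^k)|\le\tau_k$ if $i\in Z$. If $i\notin Z$, then $\lambda_i>0$ exactly when $c_i(x^k)>0$.
3. $\sum_i\lambda_id^T\nabla^2c_i(x^*)d\ge0$ whenever, along a subsequence, $d^k\to d$ and $(\nabla c_i(x^k)^Td^k)^2=o(\tau_k)$ for all $i\in Z$.

Fix a smooth function $\psi$ with $0\le\psi'\le1$, $\psi=0$ on $(-\infty,0]$, and $\psi'=1$ on $[1,\infty)$. In the spirit of [22], define the smoothed infeasibility

$$v_\tau(x)=\frac\tau q\sum_{i=1}^q\psi\Big(\frac{c_i(x)}\tau\Big),\qquad\text{so that}\quad0\le v_\tau\le v.$$

**Lemma 3.5.** *If $x^*$ satisfies CQN, there is $\eta\in(0,1]$ such that, for every $\tau>0$,*

$$\|y-x^*\|\le\eta,\quad\|\nabla v_\tau(y)\|\le\eta,\quad\nabla^2v_\tau(y)\succeq-\eta I\quad\Longrightarrow\quad v(y)^2<\tau.$$

*Proof.* Otherwise there are counterexamples $(x^k,\tau_k)$ with $\eta=1/k$. Pass to a subsequence on which the set $Z=\{i\mid|c_i(x^k)|\le\tau_k\}$ and the signs of the $c_i(x^k)$ are constant, and on which $\lambda_i^k=\psi'(c_i(x^k)/\tau_k)$ converges to some $\lambda_i$.

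For $i\notin Z$, the number $\lambda_i^k$ is 1 or 0 according to the sign of $c_i(x^k)$. This gives item 2. Items 1 and 3 follow by taking limits in

$$q\nabla v_{\tau_k}(x^k)=\sum_i\lambda_i^k\nabla c_i(x^k),$$

$$q\nabla^2v_{\tau_k}(x^k)=\sum_i\lambda_i^k\nabla^2c_i(x^k)+\frac1{\tau_k}\sum_{i\in Z}\psi''\Big(\frac{c_i(x^k)}{\tau_k}\Big)\nabla c_i(x^k)\nabla c_i(x^k)^T.$$

This contradicts CQN. ∎

**Theorem 3.6.** *For $C^2$ constraints, EB implies CQN, and CQN implies MSEB.*

*Proof.* Suppose that CQN fails, and write $v_k=v(x^k)$. Along a subsequence, a fixed index $i_0$ satisfies

$$c_{i_0}(x^k)\ge v_k/\sqrt q.\qquad\text{Hence } i_0\notin Z\text{ and }\lambda_{i_0}>0. \tag{8}$$

By item 2, $\lambda^Tc(x^k)\ge\lambda_{i_0}v_k/\sqrt q-O(v_k^2)$. On the other hand, $\lambda^Tc$ is nonpositive on $X$ and has zero gradient at $x^*$, so $\lambda^Tc(x^k)\le o(\operatorname{dist}(x^k,X))$. Therefore EB fails.

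Now assume CQN and let $\|w-x^*\|\le\eta/2$. Let $y_\tau$ minimize $\|y-w\|^2+(2/\eta)v_\tau(y)$. Comparison with $x^*$ gives $\|y_\tau-w\|\le\eta/2$. The first- and second-order optimality conditions show that Lemma 3.5 applies, so $v(y_\tau)^2<\tau$. Also,

$$\|y_\tau-w\|^2\le\|x-w\|^2+(2/\eta)v(x)\quad\text{for all }x.$$

Letting $\tau\downarrow0$ gives (5). ∎

*Example 3 (complementarity constraints).* Append to (P) the constraints $H_i\ge0$, $G_i\ge0$, and $H_iG_i\le0$. Assume MPCC-LICQ: the gradients of those $h_j,g_j,H_i,G_i$ that vanish at $x^*$ are linearly independent. Then CQN holds, with or without strict complementarity. The negative curvature involved is the one exploited in [7].

Suppose that CQN fails, and take $i_0$ as in (8). Denote the multipliers of the three new groups by $\gamma^H,\gamma^G,\gamma^0$. Inactive constraints have zero multipliers, so item 1 and MPCC-LICQ give the following.

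- The multipliers of $g$ and the net multipliers of $h$ vanish.
- If $H_i(x^*)=G_i(x^*)=0$, then $\gamma_i^H=\gamma_i^G=0$.
- If $H_i(x^*)=0<G_i(x^*)$, then $\gamma_i^H=\gamma_i^0G_i(x^*)$. The symmetric case is analogous.

If $i_0$ belonged to a pair of the last kind, both active constraints of that pair would lie outside $Z$, and exactly one would be violated. Then exactly one of $\gamma_i^H,\gamma_i^0$ would be positive, which is impossible. The same argument excludes the constraints $\pm h_j\le0$. So $i_0$ is a product $H_iG_i$ whose factors both vanish at $x^*$. Then $|H_i(x^k)|/v_k$ and $|G_i(x^k)|/v_k$ tend to infinity, and no constraint of this pair lies in $Z$.

Choose $d^k\to d$ with $\nabla H_i(x^k)^Td^k=1$ and $\nabla G_i(x^k)^Td^k=-1$, orthogonal to the gradients at $x^k$ of the other functions listed in MPCC-LICQ. Every constraint in $Z$ has derivative $O(\tau_k)$ along $d^k$. The sum in item 3 equals $-2\gamma_i^0<0$, a contradiction.

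*Example 4 (large negative index).* Return to the original list of $m+p$ constraints. Suppose that $\sum_i\lambda_i\nabla^2c_i(x^*)$ has more than $m+p$ negative eigenvalues for every nonzero $\lambda\in\Lambda$ that is supported on the active constraints and satisfies $\nabla c(x^*)\lambda=0$. Index conditions of this type are studied in [8]. Then CQN holds. Indeed, by (8), a failure of CQN produces such a $\lambda$. Its negative eigenspace contains unit vectors $d^k$ with $c'(x^k)d^k=0$, and these contradict item 3.

Quasi-normality implies EB [19]. For $C^2$ constraints we therefore have

$$\text{quasi-normality}\ \Rightarrow\ \text{EB}\ \Rightarrow\ \text{CQN}\ \Rightarrow\ \text{MSEB}\ \Rightarrow\ \text{Guignard},$$

and only the first two conditions imply Abadie's CQ.

## 4. Global convergence of the augmented Lagrangian method under the mean-square error bound

The outer method is the one studied in [1, 11]. The only addition is test (10), in which $\mathcal R(x,\rho)$ denotes the output of a rounding procedure described below.

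> **Algorithm 1 (augmented Lagrangian method with rounding).**
> Choose $\theta\in(0,1)$, $\gamma>1$, $\rho_1>0$, $b\ge0$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:
>
> *Step 1.* Choose $\bar\lambda^k\in\Lambda$ with $\|\bar\lambda^k\|\le b$. Find $x^k$ such that
> $$\|\nabla_xL_{\rho_k}(x^k,\bar\lambda^k)\|\le\varepsilon_k, \tag{9}$$
> $$L_{\rho_k}(\mathcal R(x^k,\rho_k),\bar\lambda^k)>L_{\rho_k}(x^k,\bar\lambda^k)-1/\rho_k. \tag{10}$$
>
> *Step 2.* Put $\lambda^k=\Pi_\Lambda(\bar\lambda^k+\rho_kc(x^k))$ and $V^k=(\lambda^k-\bar\lambda^k)/\rho_k$.
>
> *Step 3.* If $k=1$ or $\|V^k\|\le\theta\|V^{k-1}\|$, put $\rho_{k+1}=\rho_k$. Otherwise put $\rho_{k+1}=\gamma\rho_k$.

To perform Step 1, run a descent method until (9) holds. If (10) fails, restart it from the rounded point. Each restart lowers $L_{\rho_k}$ by at least $1/\rho_k$, so Step 1 is finite when this function has bounded level sets. Every run is also a run of the usual method, and all its known guarantees remain valid.

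The rounding is built from Gauss–Newton steps for a function $\varphi=F+\sigma v$ with $F$ smooth. Given $\ell>0$, put

$$\varphi_w(z)=F(w)+\nabla F(w)^T(z-w)+\sigma\operatorname{dist}\big(c(w)+c'(w)(z-w),K\big),$$

$$S(w)=\operatorname*{argmin}_z\ \varphi_w(z)+\frac\ell2\|z-w\|^2.$$

This subproblem is strongly convex. For $\delta\in(0,1]$, let $\mathcal N_\delta$ be a $\delta$-net of the unit ball, contained in that ball and having at most $(1+2/\delta)^n$ points. The *trial points* at an infeasible point $y$ are

$$S(y+td),\qquad d\in\mathcal N_\delta,\quad t\in\{1,\tfrac12,\tfrac14,\dots\},\quad t^2\ge v(y). \tag{11}$$

The next lemma is the central step. Its mesh $\delta$ need not shrink as $v(y)\to0$.

**Lemma 4.1.** *Let $y\notin X$ satisfy $D(y)\le\kappa v(y)\le1/4$, where $\kappa\ge1$. Let $\nabla F$ and $c'$ have Lipschitz constants $\ell_F$ and $\ell_c$ on a convex set containing $\mathbb B(y,1)$ and the trial points. Suppose that $\sigma>0$ and*

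$$\sigma\ge4\kappa\max\{\|\nabla F(y)\|,\ell_F\},\qquad\ell\ge\ell_F+\sigma\ell_c,\qquad\delta^2\le\frac\sigma{16\kappa\ell}.$$

*Then some trial point $y'$ satisfies*

$$\varphi(y')\le\varphi(y)-\frac\sigma4v(y). \tag{12}$$

*Proof.* Apply Lemma 2.2 with $u=\nabla F(y)$ and $M=\sigma/(2\kappa)$. We obtain $z\in X$ with $s=\|z-y\|\le1$ and

$$\nabla F(y)^T(z-y)+Ms^2\le\frac\sigma2v(y).$$

Since $\ell_F\le M$, it follows that

$$\varphi(z)=F(z)\le\varphi(y)-\frac\sigma2v(y)-\frac\sigma{4\kappa}s^2. \tag{13}$$

Let $t$ be the smallest power of two with $t\ge\max\{s,\sqrt{v(y)}\}$. Then $t\le1$ and $t^2\le4(s^2+v(y))$. Choose $d\in\mathcal N_\delta$ so that $w=y+td$ satisfies $\|w-z\|\le\delta t$.

On the given convex set, $|\varphi_w-\varphi|\le\frac\ell2\|\cdot-w\|^2$. Hence

$$\varphi(S(w))\le\varphi_w(S(w))+\frac\ell2\|S(w)-w\|^2\le\varphi_w(z)+\frac\ell2\|z-w\|^2\le\varphi(z)+\ell\|z-w\|^2.$$

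The last term is at most $\ell\delta^2t^2\le\frac\sigma{4\kappa}(s^2+v(y))$. Combining this with (13) gives (12). ∎

The feasible point $z$ may be much farther from $y$ than $\sqrt{v(y)}$. But the gain in (13) grows with the square of its distance, and this pays for locating $z$ with only a fixed relative accuracy.

> **Procedure A (computation of $\mathcal R(x,\rho)$).**
> If $\rho v(x)\le1$, return $x$. Otherwise put $y=x$ and
> $$\sigma=\min\Big\{\frac{\rho v(x)}4,\frac1{v(x)}\Big\},\qquad F=f+\sqrt\sigma\,\|\cdot-x\|^2,\qquad\varphi=F+\sigma v. \tag{14}$$
>
> *Step 1.* If $\rho v(y)\le1$, return $y$.
>
> *Step 2.* For $j=1,\dots,\lceil\sigma\rceil$, examine the trial points (11) with $\ell=j\sigma$ and $\delta=1/j$. As soon as a trial point $y'\in\mathbb B(x,1)$ satisfies (12), put $y=y'$ and go to Step 1. If none does, return $y$.

The procedure uses only first derivatives and needs no problem constants. It is finite, because each successful pass lowers $\varphi$ by at least $\sigma/(4\rho)$ within a compact ball.

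Let $\Omega=\mathbb B(x^*,3)$. Let $\Gamma\ge1$ bound, on $\Omega$, the norms and the Lipschitz constants of $\nabla f$ and $c'$.

**Theorem 4.2.** *Let $x^*$ satisfy MSEB with constants $\kappa$ and $r$. There are $r_0,B>0$, depending only on $\kappa,r,\Gamma,b$, with the following property. If $\rho>0$, $\bar\lambda\in\Lambda$, $\|\bar\lambda\|\le b$, and $x\in\mathbb B(x^*,r_0)$ passes test (10) with Procedure A, then the estimate (2) satisfies $\|\lambda\|\le B$.*

*Proof.* Put $a=\rho v(x)$. Since $\|\lambda\|=\rho\operatorname{dist}(c(x)+\bar\lambda/\rho,K)$, we have

$$\big|\,\|\lambda\|-a\,\big|\le b,\qquad L_\rho(x,\bar\lambda)=f(x)+\frac{\|\lambda\|^2}{2\rho}. \tag{15}$$

It suffices to show that (10) fails when $r_0\le r/2$ is small and $a$ is large. As $v(x)\le\Gamma r_0$, these choices make $\sigma$ as large as we wish. Below, "large" depends only on $\kappa,r,\Gamma,b$.

*The iterates stay near $x^*$.* By (14), $\varphi(x)\le f(x)+1$. So every $y\in\Omega$ with $\varphi(y)\le\varphi(x)$ satisfies

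$$\sqrt\sigma\,\|y-x\|^2+\sigma v(y)\le1+4\Gamma. \tag{16}$$

For large $\sigma$, this gives $\|y-x\|\le r/2$ and $D(y)\le\kappa v(y)\le1/4$. These conclusions apply to every iterate of Procedure A.

*Step 2 always succeeds.* On $\Omega$, both $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ are at most $\ell_F=\Gamma+8\sqrt\sigma$. Put $j_0=\lceil\max\{\Gamma+1,16\kappa\}\rceil$. For large $\sigma$ we have $\sigma\ge4\kappa\ell_F$ and $\sigma\ge j_0$. At level $j=j_0$,

$$\ell=j_0\sigma\ge\ell_F+\sigma\Gamma,\qquad\delta^2=\frac1{j_0^2}\le\frac\sigma{16\kappa\ell}.$$

For $w\in\mathbb B(y,1)$, the optimality condition defining $S(w)$ gives $\|S(w)-w\|\le(\ell_F+\sigma\Gamma)/\ell\le1$. So the trial points of this level lie in $\Omega$, and Lemma 4.1 supplies one that satisfies (12). By (16), it belongs to $\mathbb B(x,1)$. Thus Step 2 succeeds at some level $j\le j_0$.

*The output violates (10).* The procedure can therefore stop only at Step 1. Its output $y$ satisfies

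$$\rho v(y)\le1,\qquad f(y)\le f(x)+\sigma v(x)\le f(x)+\frac{a^2}{4\rho}. \tag{17}$$

Applying (15) at $x$ and at $y$, we obtain for $a\ge b$

$$\rho\big[L_\rho(y,\bar\lambda)-L_\rho(x,\bar\lambda)\big]\le\frac{a^2}4+\frac{(1+b)^2}2-\frac{(a-b)^2}2.$$

The right-hand side is at most $-1$ for large $a$. ∎

The proof also shows that the levels $j$ used near $x^*$ are bounded independently of $\rho$: either $\sigma$ is bounded or $j\le j_0$. A call near $x^*$ therefore makes $O(\rho)$ passes and $O(\rho\log\rho)$ Gauss–Newton steps as $\rho\to\infty$. The dimension affects the constant, exponentially, but not the exponent of $\rho$.

**Corollary 4.3.** *Let Algorithm 1 use Procedure A, and let $x^*=\lim_{k\in J}x^k$ be feasible and satisfy MSEB. Then $\{\lambda^k\}_{k\in J}$ is bounded, and each of its accumulation points is a Lagrange multiplier at $x^*$. In particular, $x^*$ is a KKT point.*

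*Proof.* Boundedness follows from Theorem 4.2. Let $\lambda^*\in\Lambda$ be an accumulation point. By (9), $\nabla f(x^*)+\nabla c(x^*)\lambda^*=0$.

We have $V^k\to0$ along $J$. This follows from Step 3 if $\{\rho_k\}$ is bounded, and from the boundedness of $\lambda^k-\bar\lambda^k$ otherwise. By Moreau's decomposition, $c(x^k)-V^k=\Pi_K(c(x^k)+\bar\lambda^k/\rho_k)$ is orthogonal to $\lambda^k$. Hence $c(x^*)^T\lambda^*=0$. ∎

In problem (3), MSEB holds at every feasible point by Example 3. The only possible feasible accumulation points are now the solutions $(1,0)$ and $(0,1)$.

### 4.1. MSEB is the weakest CQ for a uniform multiplier bound

The bound in Theorem 4.2 depends on $f$ only through $\Gamma$. We now show that such a bound requires MSEB, however well the subproblems are solved.

**Theorem 4.4.** *Suppose that MSEB fails at $x^*\in X$. Then there are $w^k\to x^*$, $\rho_k\to\infty$, and $x^k\to x^*$ such that $x^k$ is a global minimizer of $L_{\rho_k}(\cdot,0)$ for the objective $\|\cdot-w^k\|^2$, and the corresponding estimates (2) are unbounded.*

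*Consequently, MSEB is necessary for the conclusion of Theorem 4.2. This remains true if (10) is replaced by any test that accepts global minimizers.*

*Proof.* Let $\pi(\rho)$ be the minimum of $\|x-w\|^2+\frac\rho2v(x)^2$. Every minimizer $x_\rho$ satisfies $\|x_\rho-w\|\le\|x^*-w\|$, and its multiplier estimate has norm $\rho v(x_\rho)$.

If the stated sequences do not exist, there are $B,\rho_0>0$ such that $\rho v(x_\rho)\le B$ for all $\rho\ge\rho_0$ and all $w$ near $x^*$. Then

$$\pi(2\rho)\le\pi(\rho)+\frac\rho2v(x_\rho)^2\le\pi(\rho)+\frac{B^2}{2\rho}.$$

Accumulation points of $x_\rho$ as $\rho\to\infty$ are feasible, so $\pi(\rho)\to\operatorname{dist}(w,X)^2$. Summing over $\rho,2\rho,4\rho,\dots$ gives, for every $x$,

$$\operatorname{dist}(w,X)^2\le\pi(\rho)+\frac{B^2}\rho\le\|x-w\|^2+\frac\rho2v(x)^2+\frac{B^2}\rho.$$

For infeasible $x$ near $x^*$, take $\rho=B/v(x)\ge\rho_0$. This proves (5) with constant $3B/2$, and (5) is trivial for feasible $x$. By Lemma 2.3, MSEB holds, a contradiction. ∎

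Uniformity matters here. For one particular objective, the multipliers can be bounded without any CQ.

### 4.2. The cost of computing a KKT point under MSEB

Call $(x,\lambda)$ an *ε-KKT pair* if $\lambda\in\Lambda$ and

$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\varepsilon,\qquad v(x)\le\varepsilon,\qquad\sum_{j=1}^p\lambda_{m+j}\max\{0,-g_j(x)\}\le\varepsilon.$$

We use the following assumptions, with known positive constants.

- **(A1)** $\nabla f$ and $c'$ have global Lipschitz constants $\ell_f$ and $\ell_c$.
- **(A2)** A point $x^0\in X$ is given, and $f(x^0)-\inf_{\mathbb R^n}f\le\Delta$.
- **(A3)** $D(x)\le\kappa v(x)$ whenever $v(x)\le v_0$, where $\kappa\ge1$ and $\kappa v_0\le1/4$.

By compactness, (A3) holds for some $\kappa$ and $v_0$ if $\{x\mid v(x)\le1\}$ is bounded and MSEB holds at every feasible point. Put $F=f$, $\varphi=f+\sigma v$, and

$$\sigma=\max\Big\{\frac\Delta{v_0},\,4\kappa\ell_f,\,4\kappa\sqrt{2\ell_f\Delta}\Big\},\qquad\ell=\ell_f+\sigma\ell_c,\qquad\delta=(4+16\kappa\ell_c)^{-1/2}.$$

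> **Algorithm 2.** Start from $y=x^0$ and repeat.
>
> - If $\varphi(S(y))<\varphi(y)-\varepsilon^2/(2\ell)$, replace $y$ by $S(y)$.
> - Otherwise, if $v(y)>\varepsilon$, replace $y$ by a trial point (11) with least $\varphi$.
> - Otherwise, return $y$ and a multiplier $\lambda$ of the subproblem defining $S(y)$.

**Theorem 4.5.** *Assume (A1)–(A3) and $0<\varepsilon\le\min\{1,2\ell\}$. Algorithm 2 returns an ε-KKT pair with $\|\lambda\|\le\sigma$ after at most*

$$\frac{2\ell\Delta}{\varepsilon^2}+3\,(25+100\kappa\ell_c)^{n/2}\,\frac{\log_2(2/\varepsilon)}\varepsilon$$

*Gauss–Newton steps. Each step uses at most two evaluations of the functions and one of their derivatives.*

*Proof.* If $\varphi(y)\le f(x^0)$, then $v(y)\le\Delta/\sigma\le v_0$ and $\|\nabla f(y)\|^2\le2\ell_f\Delta$. Also $16\kappa\ell/\sigma\le4+16\kappa\ell_c$. So Lemma 4.1 applies at every such infeasible $y$, and by induction $\varphi$ decreases at every iteration.

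There are at most $2\ell\Delta/\varepsilon^2$ iterations of the first kind. By (12), there are at most $4\Delta/(\sigma\varepsilon)\le1/\varepsilon$ of the second kind. Each of the latter uses at most $1+|\mathcal N_\delta|\log_2(2/\varepsilon)$ Gauss–Newton steps, and $|\mathcal N_\delta|\le(5/(2\delta))^n$ because $\delta\le1/2$. Adding the final step gives the stated bound.

At termination, put $d=S(y)-y$. The multiplier of the subproblem satisfies $\lambda\in\Lambda$, $\|\lambda\|\le\sigma$, and

$$\nabla f(y)+\nabla c(y)\lambda=-\ell d,\qquad\lambda^T(c(y)+c'(y)d)=\sigma\operatorname{dist}(c(y)+c'(y)d,K).$$

Therefore

$$\frac{\varepsilon^2}{2\ell}\ge\varphi(y)-\varphi_y(S(y))-\frac\ell2\|d\|^2=\big[\sigma v(y)-\lambda^Tc(y)\big]+\frac\ell2\|d\|^2.$$

The bracket is at least $-\lambda^T\Pi_K(c(y))$, which is the nonnegative complementarity sum. So this sum and $\ell\|d\|$ are both at most $\varepsilon$. ∎

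The first term has the order of the bound for unconstrained gradient descent, and it does not involve $n$. Exponential dependence on $n$ cannot be removed altogether. The proof hides small caps in the manner of [21].

**Theorem 4.6.** *Let $n\ge2$, $\ell_c\ge52$, and $0<\varepsilon\le1/16$. There is a family of problems with one inequality constraint, satisfying (A1)–(A3) with $\ell_f=1$, $\Delta=1/2$, and $\kappa=17n$, with the following property. Suppose that a possibly randomized algorithm uses at most $T$ evaluations of functions and gradients. Suppose that, on each problem, it returns with probability at least $1/2$ an ε-KKT pair whose multiplier is at most $1/(4\sqrt\varepsilon)$. Then*

$$T+1\ge\frac1{2n}\Big(\frac{\ell_c}{26}\Big)^{(n-1)/2}.$$

*Proof.* Put $s=\sqrt{13/\ell_c}\le1/2$, fix a unit vector $w$, and take $x^0=0$. For each orthonormal basis $\{e_i\}$, define

$$f(x)=\tfrac12\|x-w\|^2,\qquad g(x)=\|x\|^2-\frac2{s^4}\sum_{i=1}^n\beta_i(x)^2,$$

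where $\beta_i(x)=\max\{0,|e_i^Tx|-(1-s^2)\|x\|\}$.

*Smoothness.* Since $1-s^2>1/\sqrt2$, the supports of the $\beta_i$ meet only at the origin. Where $\beta_i>0$, we have $\beta_i\le s^2\|x\|$, $\|\nabla\beta_i\|^2\le2s^2$, and $\|\nabla^2\beta_i\|\le1/\|x\|$. Hence $g$ is of class $C^1$, and its gradient has Lipschitz constant $2+12/s^2\le\ell_c$.

*Assumption (A3).* Let $x$ be a unit vector at angle $\omega$ from the nearest of the vectors $\pm e_i$. It is feasible exactly when $\omega\le\omega_0$, where $\cos\omega_0=1-(1-1/\sqrt2)s^2$. Note that $\sin\omega_0\ge s/2$. For $\omega>\omega_0$,

$$g(x)\ge\min\Big\{1,\frac{\sqrt2}{s^2}(\cos\omega_0-\cos\omega)\Big\}\ge\min\{1,\omega-\omega_0\}\ge\operatorname{dist}(x,X).$$

By homogeneity, $\|x\|\operatorname{dist}(x,X)\le v(x)$ everywhere. Since $X$ contains the axes $\mathbb Re_i$, Lemma 3.2 applies with $R=3\sqrt n$. It gives $D\le17n\,v$ on $\mathbb R^n$.

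*The lower bound.* Choose the basis uniformly at random. A spherical cap of angle $\omega\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\omega$. So a fixed nonzero point lies in the support of some $\beta_i$ with probability at most $n(\sqrt2s)^{n-1}$.

Fix the random choices of the algorithm and answer its queries as if $g$ were $\|x\|^2$. With probability at least $1-(T+1)n(\sqrt2s)^{n-1}$, these values and gradients are correct at every query and at the output $x$. In that event, an ε-KKT pair has $\|x\|\le\sqrt\varepsilon$ and $(1+2\lambda)\|x\|\ge1-\varepsilon$, which forces $\lambda>1/(4\sqrt\varepsilon)$. Success with probability $1/2$ therefore requires $(T+1)n(\sqrt2s)^{n-1}\ge1/2$. Substitute $2s^2=26/\ell_c$. ∎

On this family, Algorithm 2 with $v_0=1/(4\kappa)$ returns a multiplier of size at most $68n$. So it does meet the requirement for small $\varepsilon$.

The constraint just used is not of class $C^2$. For quadratic data there is a computational obstacle instead.

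**Theorem 4.7.** *Consider problems with quadratic integer data, $f\ge0$, $0\in X$, and a given $\kappa$ such that $D\le\kappa v$ on $\mathbb R^n$. Unless P = NP, no algorithm computes ε-KKT pairs for these problems in time polynomial in the input size, $\kappa$, and $1/\varepsilon$, with $\|\lambda\|$ bounded by a polynomial in the input size and $\kappa$.*

*Proof.* By Schaefer's theorem [24], it is NP-complete to decide whether $N$ Boolean variables can be assigned so that each of a given list of quadruples $C$ has exactly two true entries. Given an instance, minimize $(t-1)^2$ over $x=(t,\xi,\zeta)\in\mathbb R^{1+2N}$ subject to

$$\xi_i\zeta_i=0,\qquad\xi_i^2+\zeta_i^2=t^2,\qquad\sum_{i\in C}\xi_i^2=2t^2,$$

for all $i$ and all listed $C$. Write $v=v(x)$, and note that $\|x\|^2\le(N+1)t^2+Nv$.

Suppose first that $t^2>20v$. The smaller of $\xi_i^2,\zeta_i^2$ is at most $v$, and the larger is within $2v$ of $t^2$. Put $s_i=1$ if $|\xi_i|\ge|\zeta_i|$, and $s_i=0$ otherwise. Then $|\sum_{i\in C}s_i-2|\,t^2\le9v<t^2$, so $s$ is a satisfying assignment. Replacing the smaller entry of each pair by 0, and the larger by the nearer of $\pm t$, gives a feasible point. Each entry changes by at most $2v/|t|$, so $\|x\|\operatorname{dist}(x,X)\le4(N+1)v$.

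If instead $t^2\le20v$, then $\|x\|\operatorname{dist}(x,X)\le\|x\|^2\le21(N+1)v$.

Now let the instance be satisfiable. The complement of a satisfying assignment is also satisfying, and $X$ is a cone invariant under sign changes of the coordinates. Averaging over signs shows that $\operatorname{conv}(X\cap\mathbb B(0,\sqrt{N+1}))$ contains every signed coordinate vector. Lemma 3.2, with $R=3\sqrt{(N+1)(2N+1)}$, gives $D\le\kappa v$ for an explicit $\kappa=O(N^3)$.

Let $B$ be the polynomial bound on $\|\lambda\|_1$ guaranteed by the supposed algorithm, and take $\varepsilon=1/(100(1+2B)^2)$. Stationarity in $t$ gives $|t|(2+4B)\ge2-\varepsilon$. Hence $t^2>20\varepsilon\ge20v$, and the output yields a satisfying assignment. Running the algorithm for its polynomial time allowance and checking this assignment decides satisfiability. ∎

### 4.3. Rounding at polynomial cost under curved quasi-normality

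Under CQN, the net can be replaced by eigenvector computations. Assume that $f$ and $c$ have locally Lipschitz second derivatives.

> **Procedure B (computation of $\mathcal R(x,\rho)$).**
> If $\rho v(x)\le1$, return $x$. Otherwise take $\sigma$ and $F$ from (14). Put $\tau=\rho^{-2}$, $\phi=F+\sigma v_\tau$, and $y=x$.
>
> *Step 1.* Return $y$ if $\|y-x\|>1$, or if both $\|\nabla\phi(y)\|\le1$ and $\nabla^2\phi(y)\succeq-I$.
>
> *Step 2.* If $\|\nabla\phi(y)\|>1$, let $d=-\nabla\phi(y)/\|\nabla\phi(y)\|$. Otherwise let $d$ be a unit vector with $d^T\nabla^2\phi(y)d<-1$ and $\nabla\phi(y)^Td\le0$.
>
> *Step 3.* Take the first $t\in\{\frac12,\frac14,\dots\}$ with $\phi(y+td)\le\phi(y)-t^2/3$. Put $y=y+td$ and go to Step 1.

**Theorem 4.8.** *Let $f$ and $c$ have locally Lipschitz second derivatives, and let $x^*$ satisfy CQN. Then the conclusions of Theorem 4.2 and Corollary 4.3 hold with Procedure B. The constants $r_0$ and $B$ depend only on $\Gamma$, $b$, and the number $\eta$ of Lemma 3.5.*

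*For $x\in\mathbb B(x^*,1)$ and $\rho\ge1$, the number of steps of Procedure B is bounded by a polynomial, independent of $n$, in $\rho$, $\Gamma$, and the Lipschitz constants of the second derivatives on $\Omega$.*

*Proof.* Since $0\le v_\tau\le v$, we have $\phi(x)\le f(x)+1$ and $\phi\ge f(x)-4\Gamma$ on $\Omega$. All points visited lie in $\Omega$.

Let $H\ge2$ be a Lipschitz constant of both $\nabla\phi$ and $\nabla^2\phi$ on $\Omega$. Since $\sigma\le\sqrt\rho$ and $\tau=\rho^{-2}$, we may take $H$ polynomial in the stated quantities. A step of length $t$ lowers $\phi$ by at least $t-Ht^2/2$ in the first case of Step 2, and by at least $t^2/2-Ht^3/6$ in the second. Both amounts are at least $t^2/3$ when $t\le1/H$. Each accepted step therefore gains at least $1/(12H^2)$, and there are at most $12(1+4\Gamma)H^2$ steps.

Now let $r_0$ be small and $a=\rho v(x)$ large, so that $\sigma$ is large. As in (16), every iterate satisfies $\sqrt\sigma\|y-x\|^2\le1+4\Gamma$. So the procedure stops through its derivative test, at a point $y\in\mathbb B(x^*,\eta)$. With $\ell_F=\Gamma+8\sqrt\sigma$,

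$$\|\nabla v_\tau(y)\|\le\frac{1+\ell_F}\sigma,\qquad\nabla^2v_\tau(y)\succeq-\frac{1+\ell_F}\sigma I.$$

For large $\sigma$, Lemma 3.5 gives $v(y)<\sqrt\tau=1/\rho$. Also $f(y)\le\phi(x)\le f(x)+\sigma v(x)$. Thus (17) holds, and the remaining arguments of Theorem 4.2 and Corollary 4.3 apply unchanged. ∎

## 5. Conclusions and future work

The error bound marks the limit of dual boundedness for augmented Lagrangian subproblems that are stopped by a gradient test. With a stronger inner test, and for bounds that are uniform over objectives, the exact limit is the mean-square error bound. A finite first-order rounding step attains this limit, and global minimization of the subproblems cannot improve it. MSEB does not require Abadie's CQ, and it coincides with Guignard's CQ for 2-regular equality constraints.

Working under all of MSEB has a cost that is exponential in the dimension in the worst case. Procedure A is therefore mainly of theoretical interest. Procedure B has polynomial cost under curved quasi-normality, but we have not tested it numerically.

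Two questions remain open. One is whether, for smooth data, the exponential dependence on $n$ can be replaced by dependence on the dimension of the cone of abnormal multipliers. The other is whether Theorem 3.3 has a counterpart for general inequality systems.
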